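\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3cm,bottom=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{^\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\begin{document}

\title{\bf Dynamic mean--variance portfolio selection with random coefficients:
exact recovery by exploration without short sales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider continuous-time mean--variance portfolio selection with unknown market
coefficients under a no-shorting constraint, or any closed convex cone constraint with
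nonempty interior. For deterministic coefficients, \citet{LWZ} recover the optimal
no-shorting portfolio from an auxiliary problem with Gaussian exploration, whose samples may
be short. We obtain exact recovery by exploration that \emph{never} violates the constraint,
in every It\^o market with \emph{random} coefficients, a bounded market price of risk, and a
pathwise bounded and nondegenerate volatility. The noise is regulated by one additional state
variable, computed from observed returns, which forces the cost of exploration to be a
prescribed constant factor. We also characterize the exact rules among those that are
memoryless, continuous and scaled by the distance of wealth from its target. None of them can
explore without short sales. Finally, for policies that depend on the market history alone,
we achieve exact recovery with finitely many random draws and continuous rebalancing.
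\end{abstract}

\section{Introduction}

The mean--variance (MV) criterion of \citet{Mar} was carried to continuous time by
\citet{ZL}, who treated it as a stochastic linear--quadratic (LQ) problem. When the market
coefficients are known, the version that forbids short sales is well understood. \citet{LZL}
solve it for deterministic coefficients, \citet{HZ} for random coefficients and cone
constraints, and \citet{CS} for semimartingale prices.

The coefficients are rarely known. Continuous-time reinforcement learning (RL), formulated by
\citet{WZZ} and applied to MV problems by \citet{WZ} and \citet{HJZ}, learns a policy from
the outcomes of randomized portfolios. Since randomization changes the optimization problem,
one must ask whether the policy so learned is still the right one. We speak of \emph{exact
recovery} when it is, at a fixed positive level of exploration. \citet{Dai} prove exact
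recovery for an unconstrained Merton problem with a stochastic factor, using Gaussian noise
whose variance is inversely proportional to the observed spot variance. In a related
formulation, \citet{Dai2} find that randomization interacts with hedging and biases the
optimal mean.

Constraints raise a further issue. Entropy-regularized exploration inside a constraint set
leads to truncated Gaussian laws \citep{Chau}. \citet{LWZ} constrain only the mean of a
Gaussian policy. Their Theorem~1, the result closest to ours, gives exact recovery for the
no-shorting MV problem with deterministic coefficients. The covariance there is
$(x-w)^2\Psi_t$, where $x$ is wealth, $w$ is a Lagrange multiplier and $\Psi$ is
deterministic. \citet{ZLZ} extend the theorem to coefficients modulated by a Markov chain
independent of the Brownian motion. \citet{Wu} treat scalar LQ problems with deterministic
coefficients and compatible running costs, and \citet{LYYZ} treat investment and consumption
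with constant coefficients.

These four constrained recovery results share two restrictions. First, the sampled portfolios
violate the constraint, so an investor who cannot sell short cannot execute them. Second, the
coefficients do not react to the shocks that move prices, so there is no hedging demand. The
second restriction matters. Section~\ref{sec:example} gives a one-stock market with random
volatility in which the exploration of \citet{LWZ} selects a portfolio whose quadratic cost
exceeds the optimum by an arbitrarily large factor.

We remove both restrictions at once and leave the objective unchanged. Our markets have
continuous It\^o prices, a bounded market price of risk, and a volatility that is bounded and
nondegenerate along each path. They may be incomplete and non-Markovian. The constraint is a
closed convex cone with nonempty interior. A sampled position is the sum of a \emph{nominal}
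portfolio, which is the decision variable, and a noise. We show that the noise multiplies the
cost by a factor $e^{D_T}$, where $D$ can be computed from observed returns. Bias arises
because $D_T$ is random. We therefore feed $D$ back into the law of the noise, in such a way
that $D_T$ equals a prescribed constant almost surely. This yields three results.
\begin{enumerate}
\item One explicit rule, the same for all these markets, makes the optimal nominal policy
equal to the optimal MV policy (Theorem~\ref{thm:main}). The noise can have a smooth density
and keep every sample inside the cone. It can also be Gaussian, in which case the nominal
portfolio is the policy mean.
\item Consider noise that is scaled by $|x-w|$ and whose moments are otherwise continuous
functions of time, the current nominal proportion and the spot covariance. We determine all
such rules that are exact (Theorem~\ref{thm:memory}). Under no-shorting, each of them either
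takes short positions or does not explore at all.
\item For nominal proportions that depend only on the market history, exact recovery holds
for executed, feasible portfolios that use finitely many random draws
(Theorem~\ref{thm:finite}). No limit in the sampling frequency is taken.
\end{enumerate}

Two earlier ideas lie behind the construction. \citet{Dai} give exploration a deterministic
cost \emph{rate}; we fix only its \emph{total} cost, and this leaves room for the one-sided
noise that feasibility requires. The use of a budget of realized variance to dispense with a
volatility model goes back to \citet{Bick}. Our rules require the asset returns to be
observed, and the feasible ones use unbounded noise. The results concern what the auxiliary
problem identifies. We make no claim about the convergence of a learning algorithm.

Section~2 sets up the two problems. Section~3 proves exact recovery and characterizes the
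memoryless rules. Section~4 treats finitely many draws, Section~5 contains the example, and
Section~6 concludes. The Appendix proves the facts we use about the problem without
exploration.

\section{Problem Formulation}

We describe the constrained MV problem (the \emph{target problem}) and then its randomized
counterpart (the \emph{auxiliary problem}).

\subsection{Notation}

We use the following symbols:
\begin{itemize}
\item $v\tp$ and $\|v\|$: the transpose and the Euclidean norm;
\item $\mathbb S^m_{++}$: the symmetric positive definite $m\times m$ matrices;
\item $[X,X']$: the quadratic covariation of two semimartingales;
\item $\langle X\rangle$ and $\mathcal E(X)$: the quadratic variation and the stochastic
exponential of a continuous semimartingale.
\end{itemize}
Fix $T>0$. Market information is a filtration $\mathbb F=(\F_t)_{0\le t\le T}$ that satisfies
the usual conditions, has trivial $\F_0$, and carries a $d$-dimensional Brownian motion $W$.
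It need not be generated by $W$. Portfolios that agree $dt\otimes d\PP$-a.e.\ are identified.

\subsection{Mean--Variance Portfolio Selection with Cone Constraints}

The cumulative excess returns of $m\le d$ risky assets follow
\[
dR_t=\sigma_t(\rho_t\,dt+dW_t),\qquad R_0=0,
\]
with $\sigma$ and $\rho$ progressively measurable. Put $c_t:=\sigma_t\sigma_t\tp$ and
$|v|_t^2:=v\tp c_tv$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\|\rho_t\|\le\kappa$ for some constant $\kappa$.
\item[(A2)] For some random variable $\delta>0$, all eigenvalues of $c_t$ lie in
$[\delta,1/\delta]$ for all $t\in[0,T]$.
\item[(A3)] The constraint set $K\subset\R^m$ is a closed convex cone with nonempty interior.
\end{itemize}
No-shorting is the case $K=\R^m_+$. The investor observes $R$, and hence $\langle R\rangle$,
but knows neither a model for $(\sigma,\rho)$ nor the bounds $\kappa$ and $\delta$.

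Let $\mathcal U$ be the set of $K$-valued $\mathbb F$-progressive processes with
$\E\int_0^T|u_t|_t^2dt<\infty$. Discounted wealth satisfies $dx_t=u_t\tp dR_t$. The MV
problem is to minimize $\operatorname{Var}(x_T)$ over $\mathcal U$ subject to $\E[x_T]=z$.
With a Lagrange multiplier $w$, and omitting the additive constant $-(w-z)^2$, it becomes
\begin{equation}\label{eq:target}
\min_{u\in\mathcal U}\ \E[(x_T-w)^2].
\end{equation}
We assume that $y_0:=w-x_0>0$. The case $x_0>w$ reduces to this one on replacing $(x,w,R)$ by
$(-x,-w,-R)$, and the case $x_0=w$ is trivial.

A \emph{proportion} is a $K$-valued progressive process $\phi$ with
$\int_0^T\|\phi_t\|^2dt<\infty$ a.s. Under the policy $u_t=(w-x_t)\phi_t$, the gap $w-x$
equals
\[
Y^\phi:=y_0\,\mathcal E\Bigl(-\int\phi\tp dR\Bigr).
\]
Let $\Phi$ be the set of $\mathbb F$-progressive proportions with $Y^\phi\phi\in\mathcal U$,
and put $J(\phi):=\E[(Y_T^\phi)^2]$.

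\subsection{An Auxiliary Problem with General Noise}

Let $\mathbb G\supset\mathbb F$ be a filtration, satisfying the usual conditions, in which
$\mathbb F$-martingales remain martingales. Let $B$ be a scalar $\mathbb G$-Brownian motion
independent of $\F_T$, and write $y_t:=w-x_t$. A \emph{randomized portfolio} $\pi$ samples the
position at time $t$ as
\[
a_t+|y_t|\,\xi,
\]
where $a_t\in K$ is the nominal portfolio and the noise $\xi$ has mean $\eta_t$ and covariance
$\Psi_t$. The processes $a,\eta,\Psi$ are $\mathbb G$-progressive, so they may react to past
noise, in particular through wealth. With $\beta_t:=(\tr[\Psi_tc_t])^{1/2}$, the exploratory
dynamics are
\begin{equation}\label{eq:dyn}
dy_t=-(a_t+|y_t|\eta_t)\tp dR_t+|y_t|\beta_t\,dB_t .
\end{equation}
This is the form used by \citet{Dai}; see \citet{JOZ} for the relation between exploratory
dynamics and discrete sampling. The equation of \citet{LWZ} has the same drift and variance
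rate but no separate $B$, which makes no difference when the coefficients are deterministic.

We call $\pi$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\int_0^T\bigl(\|a_t\|^2+\|\eta_t\|^2+\beta_t^2\bigr)dt<\infty\ \text{ a.s.},
\qquad \E\langle y\rangle_T<\infty .
\end{equation}
Given a rule for choosing $(\eta,\Psi)$, let $\Pi$ be the set of admissible randomized
portfolios that obey it. The auxiliary problem is
\begin{equation}\label{eq:aux}
\min_{\pi\in\Pi}\ \tilde J(\pi):=\E[(x_T-w)^2]=\E[y_T^2].
\end{equation}

If $\eta=0$, the nominal portfolio is the policy mean. Feasible exploration forces us to
distinguish the two. Indeed, a density on $\R^m_+$ has a strictly positive mean, whereas the
optimal portfolio has a zero component whenever the constraint binds.

\section{Analyzing the Auxiliary Problem}

We first isolate the effect of the noise on the cost and construct a rule that makes this
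effect constant. We then examine rules without memory.

\subsection{Exact Recovery by Balanced Exploration}

We begin with a standard estimate.

\begin{lemma}\label{lem:energy}
Let $dX_t=\alpha_t\tp(\rho_tdt+dW_t)+\gamma_tdB_t$ with $X_0$ constant.
\begin{itemize}
\item[(a)] There is $C=C(\kappa,T)$ such that, for each $\mathbb G$-stopping time $S\le T$
with $\E\langle X\rangle_S<\infty$,
\[
\E\sup_{t\le S}X_t^2\le C\bigl(X_0^2+\E\langle X\rangle_S\bigr),\qquad
\E\langle X\rangle_S\le C\,\E[X_S^2].
\]
\item[(b)] Suppose that $\E[\|\alpha_t\|^2+\gamma_t^2\mid\F_T]\le q_t$ for an
$\mathbb F$-progressive $q\ge0$ with $\int_0^Tq_tdt<\infty$ a.s., and that $\E[X_S^2]$ is
bounded over all $\mathbb F$-stopping times $S\le T$. Then $\E\langle X\rangle_T<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The first bound follows from (A1) and Doob's inequality. Since
$2|X\alpha\tp\rho|\le\frac12\|\alpha\|^2+2\kappa^2X^2$, the drift of $e^{2\kappa^2t}X_t^2$ is
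at least $\frac12(\|\alpha_t\|^2+\gamma_t^2)$. Its local martingale part, stopped at $S$, is a
martingale by the first bound and the Burkholder--Davis--Gundy inequality. This gives the
second bound. For (b), apply that bound at $S_n:=\inf\{t:\int_0^tq_sds\ge n\}\wedge T$, where
$\E\langle X\rangle_{S_n}\le n$, and let $n\to\infty$.
\end{proof}

The next lemma describes the target problem. Its process $P$ is the opportunity process of
\citet{CS}, which in the setting of \citet{HZ} solves an extended stochastic Riccati equation.
We need a version that covers $\mathbb G$-progressive proportions, and prove it in
Appendix~\ref{app}.

\begin{lemma}\label{lem:target}
There are $\mu\in\Phi$ and an $\mathbb F$-semimartingale $P$ with $0<P\le1$ and $P_T=1$,
neither depending on $y_0$, with the following properties.
\begin{itemize}
\item[(a)] The unique solution of \eqref{eq:target} is $u^*_t=(w-x_t)\mu_t$. Moreover,
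$J(\mu)=P_0y_0^2$ and $\E[Y_T^\mu]=P_0y_0$.
\item[(b)] For every $\mathbb G$-progressive proportion $\phi$, the process
\[
P_t(Y_t^\phi)^2-\int_0^tP_s(Y_s^\phi)^2|\phi_s-\mu_s|_s^2\,ds
\]
is a local $\mathbb G$-submartingale whose covariation with $B$ is zero.
\end{itemize}
\end{lemma}

Consider a randomized portfolio satisfying the first condition in \eqref{eq:adm}. Let
$\tau:=\inf\{t\le T:y_t=0\}$, with $\inf\emptyset=\infty$. For $t<\tau$, put
$\phi_t:=a_t/y_t$ and define the \emph{distortion}
\begin{equation}\label{eq:D}
D_t:=\int_0^t\bigl(\beta_s^2-|\eta_s|_s^2-2\eta_s\tp c_s\phi_s\bigr)ds
-2\int_0^t\eta_s\tp dR_s .
\end{equation}
The first integral equals
$\int_0^t\tr[(\Psi_s-\eta_s\eta_s\tp-2\phi_s\eta_s\tp)\,d\langle R\rangle_s]$, so $D$ is
computed from the returns and the investor's own choices. By It\^o's formula, before $\tau$,
\[
2\,d\log(y/Y^\phi)=-2\eta\tp dR-\bigl(|\eta|_t^2+2\eta\tp c\phi+\beta^2\bigr)dt+2\beta\,dB
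=dD+2\beta\,dB-2\beta^2dt .
\]
Hence
\begin{equation}\label{eq:factor}
y_t^2=(Y_t^\phi)^2e^{D_t}Z_t\quad(t<\tau),\qquad
Z:=\mathcal E\Bigl(2\int\beta\,dB\Bigr).
\end{equation}

\begin{definition}
Let $\lambda\in\R$. A randomized portfolio is \emph{$\lambda$-balanced} if $|D|$ is bounded by
a constant before $\tau$, and $D_T=\lambda$ a.s.\ on $\{\tau=\infty\}$.
\end{definition}

\begin{lemma}\label{lem:balanced}
Let $\pi$ be $\lambda$-balanced.
\begin{itemize}
\item[(a)] If $\pi$ is admissible, then
\begin{equation}\label{eq:gap}
e^{-\lambda}\tilde J(\pi)\ \ge\ P_0y_0^2
+\E\int_0^{\tau\wedge T}e^{-D_t}P_t\,|a_t-y_t\mu_t|_t^2\,dt .
\end{equation}
\item[(b)] If $a=y\phi$ with $\phi\in\Phi$, and $(\eta,\Psi)$ is $\mathbb F$-progressive, then
$\pi$ is admissible and $\E[y_T^2\mid\F_T]=e^\lambda(Y_T^\phi)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\tau_n:=\inf\{t:y_t\le y_0/n\}\wedge T$. Then $\phi\mathbf 1_{[0,\tau_n]}$ is a
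proportion, and by \eqref{eq:factor},
\[
U:=e^{-D}Py^2=Z\cdot P(Y^\phi)^2\quad\text{on }[0,\tau_n].
\]
Here $Z$ is a positive continuous local martingale. By Lemma~\ref{lem:target}(b) it has zero
covariation with $P(Y^\phi)^2$, and the product rule shows that
$U-\int e^{-D}P|a-y\mu|_t^2dt$ is a local submartingale on $[0,\tau_n]$. The process $U$ is
dominated by a multiple of $\sup_ty_t^2$, which is integrable by Lemma~\ref{lem:energy}(a).
Localization, with dominated and monotone convergence, gives
\[
\E[U_{\tau_n}]\ge P_0y_0^2+\E\int_0^{\tau_n}e^{-D_t}P_t|a_t-y_t\mu_t|_t^2dt .
\]
On $\{\tau=\infty\}$ we have $\tau_n=T$ and $U_{\tau_n}=e^{-\lambda}y_T^2$ for large $n$. On
$\{\tau\le T\}$ we have $U_{\tau_n}\to0$. Letting $n\to\infty$ proves \eqref{eq:gap}.

(b) Up to $\tau$, $y/y_0$ is a stochastic exponential whose integrands are a.s.\ square
integrable on $[0,T]$. Hence $\tau=\infty$. Let $S\le T$ be an $\mathbb F$-stopping time.
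Given $\F_T$, the variable $\int_0^S\beta\,dB$ is centered Gaussian with variance
$\int_0^S\beta^2dt$. Thus $\E[Z_S\mid\F_T]=1$ and
\begin{equation}\label{eq:cond}
\E[y_S^2\mid\F_T]=(Y_S^\phi)^2e^{D_S}.
\end{equation}
Taking $S=T$ gives the identity. Since $D$ is bounded and $\E\sup_t(Y_t^\phi)^2<\infty$,
admissibility follows from \eqref{eq:cond} and Lemma~\ref{lem:energy}(b), with
$q=(Y^\phi)^2e^D(|\phi+\eta|_t^2+\beta^2)$.
\end{proof}

It remains to achieve balance without knowing the market, whatever the nominal portfolio may
be. Fix $\lambda>0$, $\bar\eta\in\R^m$, $\bar\Psi\in\mathbb S^m_{++}$, and a continuous
$k:[0,T)\to(0,\infty)$ with $\int_0^Tk(t)dt=\infty$, such as $k(t)=1/(T-t)$. Our rule is
\begin{equation}\label{eq:rule}
\eta_t=h(D_t)\,\bar\eta,\qquad \Psi_t=k(t)\,h(D_t)\,\bar\Psi,\qquad
h(D):=1-\frac{D^2}{\lambda^2},
\end{equation}
for $t<\tau\wedge T$, with no noise afterwards.

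\begin{lemma}\label{lem:rule}
For every $\mathbb G$-progressive proportion $\phi$, the system \eqref{eq:D}, \eqref{eq:rule}
has a unique solution $D$ on $[0,T)$. It is $\mathbb F$-adapted if $\phi$ is
$\mathbb F$-progressive. Almost surely,
\[
|D_t|<\lambda\ \text{ for }t<T,\qquad \lim_{t\uparrow T}D_t=\lambda,\qquad
\int_0^T\beta_t^2\,dt<\infty .
\]
\end{lemma}

\begin{proof}
The system reads $dD_t=h(D_t)\bigl[dA_t-h(D_t)|\bar\eta|_t^2dt\bigr]$ with $D_0=0$, where
\[
A_t:=\int_0^t\bigl(k(s)\tr[\bar\Psi c_s]-2\bar\eta\tp c_s\phi_s\bigr)ds-2\bar\eta\tp R_t .
\]
Its coefficients are locally Lipschitz, which gives uniqueness. The function
$f(\ell):=\frac4\lambda\tanh\ell-\sech^2\ell$ is bounded and Lipschitz. Picard iteration
therefore gives, path by path, an adapted solution of
\[
\lambda\ell_t=A_t+\int_0^tf(\ell_s)|\bar\eta|_s^2\,ds,\qquad t<T.
\]
Set $D:=\lambda\tanh\ell$. Then $|D|<\lambda$, $h(D)=\sech^2\ell$ and
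$d\langle\ell\rangle=4\lambda^{-2}|\bar\eta|_t^2dt$. It\^o's formula yields
\[
dD=h(D)\Bigl[\lambda\,d\ell-\frac4\lambda\tanh\ell\;|\bar\eta|_t^2dt\Bigr]
=h(D)\bigl[dA-h(D)|\bar\eta|_t^2dt\bigr],
\]
so $D$ is the solution.

By (A2), $\int_0^tk(s)\tr[\bar\Psi c_s]ds\ge\delta\tr[\bar\Psi]\int_0^tk(s)ds\to\infty$ as
$t\uparrow T$. All other terms in $\lambda\ell_t$ have finite limits. Hence $\ell_t\to\infty$
and $D_t\to\lambda$. Finally, $\eta$ is bounded, so every term of \eqref{eq:D} other than
$\int_0^t\beta_s^2ds$ has a finite limit at $T$. That integral therefore has one too.
\end{proof}

Rule \eqref{eq:rule} prescribes only two moments. Here are two ways to realize them.
\begin{itemize}
\item \emph{Feasible noise.} Choose linearly independent $v_1,\dots,v_m\in K$; for
$K=\R^m_+$, take positive multiples of the coordinate vectors. Let
$\xi=\sum_i\zeta_iv_i$, where the $\zeta_i$ are independent log-normal variables with mean
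$h(D_t)$ and variance $k(t)h(D_t)$. Then \eqref{eq:rule} holds with $\bar\eta=\sum_iv_i$ and
$\bar\Psi=\sum_iv_iv_i\tp$.
\item \emph{Gaussian noise.} Take $\bar\eta=0$ and
$\xi\sim\mathcal N(0,k(t)h(D_t)\bar\Psi)$.
\end{itemize}

The main result now follows.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\Pi$ be the set of admissible randomized portfolios that obey
\eqref{eq:rule}.
\begin{itemize}
\item[(i)] For every $\phi\in\Phi$, the nominal policy $a_t=(w-x_t)\phi_t$ defines an element
$\pi^\phi$ of $\Pi$, and
\[
\tilde J(\pi^\phi)=e^\lambda J(\phi).
\]
\item[(ii)] Every $\pi\in\Pi$ satisfies \eqref{eq:gap}. The optimal value of the auxiliary
problem \eqref{eq:aux} is $e^\lambda P_0(x_0-w)^2$, and $\pi\in\Pi$ is optimal if and only if
\[
a_t=(w-x_t)\mu_t,
\]
which is the optimal policy of the target problem \eqref{eq:target}.
\item[(iii)] With the feasible noise, every sampled position lies in $K$, and its law has a
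$C^\infty$ density on $\R^m$ for $t<\tau\wedge T$. With the Gaussian noise, $a_t$ is the mean
of the policy. Under each $\pi^\phi$, including the optimal one, $\tau=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{1. The identity.} For $\phi\in\Phi$, Lemma~\ref{lem:rule} supplies
$\mathbb F$-progressive $(\eta,\Psi)$ with $\eta$ bounded and $\int_0^T\beta^2dt<\infty$. The
positive process $y=y_0\mathcal E(-\int(\phi+\eta)\tp dR+\int\beta\,dB)$ solves \eqref{eq:dyn}
with $a=y\phi$, and this portfolio is $\lambda$-balanced. Lemma~\ref{lem:balanced}(b) gives
(i).

\emph{2. The optimal value.} Let $\pi\in\Pi$. Apply Lemma~\ref{lem:rule} to
$(a/y)\mathbf 1_{[0,\tau_n]}$, with $\tau_n$ as in the proof of Lemma~\ref{lem:balanced}. By
uniqueness, $|D|\le\lambda$ on $[0,\tau_n]$ and $D_T=\lambda$ on $\{\tau_n=T\}$. As $n$ is
arbitrary, $\pi$ is $\lambda$-balanced and \eqref{eq:gap} holds. Thus
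$\tilde J(\pi)\ge e^\lambda P_0y_0^2$, and by (i) the bound is attained by $\pi^\mu$.

\emph{3. The optimal policy.} If $\pi$ is optimal, \eqref{eq:gap} gives $a=y\mu$ before
$\tau$. Conversely, suppose that $a=y\mu$ before $\tau$. Up to $\tau$, $y/y_0$ is then a
stochastic exponential with integrands that are a.s.\ square integrable on $[0,T]$, so
$\tau=\infty$. Hence $a=y\mu$ throughout. By the uniqueness in Lemma~\ref{lem:rule}, $\pi$ has
the same wealth as $\pi^\mu$ and is optimal. This proves (ii).

\emph{4. Feasibility.} The position $a_t+|y_t|\sum_i\zeta_iv_i$ lies in $K$ because $K$ is a
convex cone. For $t<\tau\wedge T$ we have $y_t>0$ and $h(D_t)>0$, so the position is an
invertible affine image of $m$ independent nondegenerate log-normal variables. A log-normal
density, extended by zero, is $C^\infty$ on $\R$. The other claims in (iii) follow from
$\bar\eta=0$ and Step~1.
\end{proof}

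We add three comments. First, suppose that the coefficients and $\Psi$ are deterministic, that
$\eta=0$, and that $\lambda:=\int_0^T\tr[\Psi_tc_t]dt<\infty$. Then $D$ is deterministic and
balance is automatic. Lemma~\ref{lem:balanced} thus contains the assertions of
\citet[Theorem~1]{LWZ} on the optimal value and the optimal policy.

Second, one auxiliary problem determines the whole efficient frontier, since it yields both
$\mu$ and $P_0=e^{-\lambda}y_0^{-2}\min_\Pi\tilde J$. If $P_0<1$ and $z>x_0$, then
Lemma~\ref{lem:target}(a) shows that the correct multiplier and the minimal variance are
\[
w^*=\frac{z-P_0x_0}{1-P_0},\qquad
\operatorname{Var}(x_T^*)=\frac{P_0}{1-P_0}(z-x_0)^2 .
\]
By (i), the two problems also have the same minimizers within any subfamily of $\Phi$, even
one that does not contain $\mu$.

Third, noise supported in the cone cannot in general be both balanced and bounded. Let
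$K=\R^m_+$, let $\delta$ be constant and $\phi$ bounded, and suppose that $\xi\in[0,r]^m$ for
a constant $r$. Then $\tr\Psi_t\le r\sum_i\eta_t^i$, so the drift of $D$ is bounded by a
constant times $\|\sigma_t\tp\eta_t\|$. By Girsanov's theorem, $D$ is a martingale under an
equivalent measure. Since $D_0=0$, it cannot end at a constant $\lambda>0$.

\subsection{Rules without Memory}

Rule \eqref{eq:rule} remembers the past through $D$. A \emph{memoryless rule} instead sets
\[
\eta_t=\eta(t,\phi_t,c_t),\qquad \Psi_t=\Psi(t,\phi_t,c_t),
\]
for continuous functions on $[0,T]\times K\times\mathbb S^m_{++}$. It may use the spot
covariance. For $\phi\in\Phi$, write $\tilde J(\phi)$ for the cost of $a=y\phi$ under such a
rule. Call a market \emph{regular} if $d=m$, $\mathbb F$ is generated by $W$, $\delta$ is
constant and $\mu$ is bounded. Call the rule \emph{exact} if, in every regular market, $\mu$
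is the unique minimizer of $\tilde J$ among the bounded elements of $\Phi$.

\begin{theorem}\label{thm:memory}
A memoryless rule is exact if and only if $\eta\equiv0$ and $\tr[\Psi(t,\phi,c)c]$ depends on
$t$ alone. In particular, an exact memoryless rule has no noise at all in either of the
following cases:
\begin{itemize}
\item[(a)] $K$ contains no line and all sampled positions lie in $K$;
\item[(b)] $\Psi$ does not depend on $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Under the stated condition, $D$ is a deterministic function that does not depend on $\phi$,
so Lemma~\ref{lem:balanced} gives exactness.

For the converse, let the rule is exact. We specify markets by $(b,c)$, with $\sigma=c^{1/2}$
and $b=\sigma\rho$. With $\eta,\Psi$ evaluated at $(t,\phi,c)$, put
\begin{align*}
g(t,\phi;b,c)&:=\tr[\Psi c]+(\phi+\eta)\tp c(\phi+\eta)-2b\tp(\phi+\eta),\\
g_0(\phi;b,c)&:=\phi\tp c\phi-2b\tp\phi,\qquad\qquad
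\Delta(t,\phi,c):=\tr[\Psi c]+\eta\tp c\eta .
\end{align*}
Expanding the square gives, for $v\in K$,
\begin{equation}\label{eq:square}
g(t,\phi;cv,c)=\Delta(t,\phi,c)+(\phi-v)\tp c(\phi-v)+2\eta\tp c(\phi-v)-v\tp cv .
\end{equation}
If $dL=L(\alpha\,dt+\gamma\tp dW)$, then by It\^o's formula
\begin{equation}\label{eq:drift}
\text{the drift of }Ly^2\text{ is }\ Ly^2\bigl[\alpha+g(t,\phi;b+\sigma\gamma,c)\bigr].
\end{equation}
The same holds for $L(Y^\phi)^2$, with $g_0$ in place of $g$.

This lets us identify $\mu$. Suppose that $L$ is positive and bounded, that $L_T=1$, and that
$\alpha+g_0(\cdot\,;b+\sigma\gamma,c)$ is nonnegative on $K$ and vanishes at a bounded
$\hat\phi\in\Phi$. Then $L(Y^\mu)^2$ is a submartingale and $L(Y^{\hat\phi})^2$ is a
martingale. Hence $J(\hat\phi)\le J(\mu)$, and $\mu=\hat\phi$ by uniqueness.

\emph{1. Constant coefficients.} Let $\hat\mu(b,c)$ be the minimizer of $g_0(\cdot\,;b,c)$ on
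$K$. For constant $(b,c)$, the choice $L_t=\exp((T-t)\min_Kg_0)$ shows that
$\mu\equiv\hat\mu(b,c)$. For deterministic bounded $\phi$, we have
$\tilde J(\phi)=y_0^2\exp\int_0^Tg(t,\phi_t;b,c)dt$. Changing $\mu$ on a short time interval
and using continuity, we obtain
\begin{equation}\label{eq:min}
g(t,\hat\mu(b,c);b,c)\le g(t,\phi;b,c)\qquad\text{for all }t,b,c\text{ and all }\phi\in K .
\end{equation}

\emph{2. A market with hedging demand.} Fix $s\in(0,T)$, $\bar\mu\in\operatorname{int}K$,
$v\in K\setminus\{0\}$ and $\bar c\in\mathbb S^m_{++}$. Let $S:=s+(T-s)F(W_s^1)$, where $F$ is
the standard normal distribution function, and let
\[
X_t:=\E\bigl[e^{-(S-s)v\tp\bar cv}\mid\F_t\bigr],\qquad t\le s .
\]
The variable $X_s$ is a function of $W_s^1$ that is bounded away from zero and has a bounded
derivative. Hence $dX=X\gamma\tp dW$ with $\gamma$ bounded. Consider the market
\[
(b_t,c_t)=(\bar\mu-\gamma_t,I)\ \text{on }[0,s),\qquad
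(\bar cv,\bar c)\ \text{on }[s,S),\qquad (0,I)\ \text{on }[S,T].
\]
Take $L_t=X_te^{-(s-t)\|\bar\mu\|^2}$ for $t\le s$ and $L_t=e^{-(S-t)^+v\tp\bar cv}$ for
$t\ge s$. The criterion above shows that $\mu$ equals $\bar\mu$, $v$ and $0$ on the three
intervals. In particular, the market is regular.

\emph{3. The function $\Delta$ depends only on time.} In this market, let $\phi\in\Phi$ be
bounded and equal to $\mu$ after $s$. By \eqref{eq:square},
$\tilde J(\phi)=\E[\tilde L_sy_s^2]$, where
\[
\tilde L_s:=L_se^{\Theta(S)},\qquad
\Theta(r):=\int_s^r\Delta(t,v,\bar c)\,dt+\int_r^T\Delta(t,0,I)\,dt .
\]
Extend $\tilde L$ to $[0,s]$ by solving the backward equation
\[
d\tilde L_t=\tilde L_t\bigl[-g(t,\bar\mu;\tilde b_t,I)\,dt+\tilde\gamma_t\tp dW_t\bigr],
\qquad \tilde b:=b+\tilde\gamma .
\]
As $g$ is affine in $b$, this equation is linear in $(\tilde L,\tilde L\tilde\gamma)$ with
bounded coefficients. Its solution, like its terminal value, is bounded and bounded away from
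zero. By \eqref{eq:drift}, $\tilde J(\mu)=\tilde L_0y_0^2$.

Let $\phi^n$ equal $\hat\mu(\tilde b_t,I)$ when $t<s$ and $\|\tilde b_t\|\le n$, and $\mu_t$
otherwise. Under $\phi^n$, \eqref{eq:drift} and \eqref{eq:min} make $\tilde Ly^2$ a
nonnegative local supermartingale on $[0,s]$. Thus $\tilde J(\phi^n)\le\tilde J(\mu)$, and
exactness forces $\phi^n=\mu$ for every $n$. So the Euclidean projection of $\tilde b_t$ onto
$K$ is the interior point $\bar\mu$. It follows that $\tilde b=\bar\mu$, that is,
$\tilde\gamma=\gamma$. Consequently,
\[
d\log(\tilde L_t/L_t)=-\Delta(t,\bar\mu,I)\,dt\quad\text{on }[0,s],
\]
and $\Theta(S)$ is a.s.\ constant. Since $S$ has full support in $(s,T)$, we get $\Theta'=0$,
which means that $\Delta(t,v,\bar c)=\Delta(t,0,I)$ on $(s,T)$. The parameters $s,v,\bar c$
were arbitrary, so by continuity $\Delta$ is a function $\Delta(t)$ of time alone.

\emph{4. Conclusion.} Since $\hat\mu(cv,c)=v$ for $v\in K$, \eqref{eq:square} and
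\eqref{eq:min} now give
\[
(\phi-v)\tp c(\phi-v)+2\eta(t,\phi,c)\tp c(\phi-v)\ge0\qquad(\phi,v\in K).
\]
For interior $\phi$, take $v=\phi+\varepsilon\eta(t,\phi,c)$ with small $\varepsilon>0$. Then
$(\varepsilon^2-2\varepsilon)\eta\tp c\eta\ge0$, so $\eta(t,\phi,c)=0$. By continuity
$\eta\equiv0$, and therefore $\tr[\Psi c]=\Delta(t)$.

In case (a), the noise at $\phi=0$ is $K$-valued and has mean zero. Some linear functional is
strictly positive on $K\setminus\{0\}$, so this noise vanishes and $\Delta(t)=0$. In case (b),
replacing $c$ by $2c$ gives $\Delta(t)=0$. In both cases $\Psi\equiv0$.
\end{proof}

Thus the only exact memoryless rules are those normalized by the spot covariance, as in
\citet{Dai}. Under no-shorting, such rules cannot explore feasibly.

\section{Exact Recovery with Finitely Many Draws}

Equation \eqref{eq:dyn} idealizes infinitely frequent sampling. We now balance an executed
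portfolio directly. Rebalancing remains continuous, but only finitely many random variables
are drawn.

Fix $\lambda>0$, a grid $0=t_0<\dots<t_n<T$, a vector $v\in K\setminus\{0\}$, and a
probability law $\nu$ on $K$ with $\int e^{r\|\xi\|}\nu(d\xi)<\infty$ for all $r$. A Gaussian
law truncated to $K$ is one example. Draw $\xi_0,\dots,\xi_{n-1}$ from $\nu$, and an integer
$\mathsf j\ge1$ with $\PP(\mathsf j=j)=p_j:=1/(j(j+1))$. These draws are independent of each
other and of $\F_T$, and we include them in $\mathcal G_0$.

Given $\phi\in\Phi$, let $R^\phi:=R+\int d\langle R\rangle\,\phi$. For $t<T$ and $j\ge1$,
define
\begin{align*}
M_t&:=-\int_{t_n}^{t\vee t_n}\frac{v\tp dR_s^\phi}{\sqrt{T-s}},&
l_j&:=\frac12\sum_{i=1}^{j-1}\sqrt{p_i},\\
s_j&:=\inf\{t\in[t_n,T):M_t=-l_j\}\wedge T,&
N_t^j&:=1+\frac{M_{t\wedge s_{j+1}}-M_{t\wedge s_j}}{\sqrt{p_j}} .
\end{align*}
Note that $s_1=t_n$, $N^j\ge\frac12$ and $l_j\to\infty$. The noise is the $K$-valued process
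\[
\xi(t):=\begin{cases}
\xi_i,& t\in[t_i,t_{i+1}),\ i<n,\\[2pt]
\dfrac{\mathbf 1_{[s_{\mathsf j},s_{\mathsf j+1})}(t)}
{N_t^{\mathsf j}\sqrt{p_{\mathsf j}(T-t)}}\;v,& t\in[t_n,T).
\end{cases}
\]
The first line is ordinary sampling on a grid. The second spends whatever part of the budget
$\lambda$ is left at $t_n$. Writing $\Delta_iX_t:=X_{t\wedge t_{i+1}}-X_{t\wedge t_i}$, we
track the budget by the observable process
\[
G_t:=\Bigl(\sum_{j\ge1}p_j(N_t^j)^2\Bigr)\prod_{i=0}^{n-1}\int
\exp\bigl(-2\xi\tp\Delta_iR_t^\phi-\xi\tp\Delta_i\langle R\rangle_t\,\xi\bigr)\,\nu(d\xi).
\]
This is a mixture of exponentials in the spirit of \citet{Rob}, and it plays the role of
$e^{D_t}$. Let $\vartheta:=\inf\{t<T:G_t=e^\lambda\}$. The executed portfolio is
\begin{equation}\label{eq:exec}
u_t=(w-x_t)\bigl(\phi_t+\xi(t)\mathbf 1_{\{t<\vartheta\}}\bigr),\qquad dx_t=u_t\tp dR_t .
\end{equation}

\begin{theorem}\label{thm:finite}
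Assume (A1)--(A3) and let $\phi\in\Phi$. Then $\vartheta<T$ a.s. The portfolio \eqref{eq:exec}
takes values in $K$ and satisfies
\[
\E\int_0^T|u_t|_t^2\,dt<\infty,\qquad
\E[(x_T-w)^2\mid\F_T]=e^\lambda(Y_T^\phi)^2 .
\]
Its cost is therefore $e^\lambda J(\phi)$, whose unique minimizer in $\Phi$ is $\mu$.
\end{theorem}

\begin{proof}
\emph{1. The budget is exhausted.} By (A2),
$\langle M\rangle_t=\int_{t_n}^t|v|_s^2(T-s)^{-1}ds\to\infty$ as $t\uparrow T$. By the
Cauchy--Schwarz inequality, the finite variation part of $M_t$ is at most
\[
\langle M\rangle_t^{1/2}\Bigl(\int_0^T\|\rho_s+\sigma_s\tp\phi_s\|^2ds\Bigr)^{1/2}
\]
in absolute value, and the second factor is a.s.\ finite. The local martingale part is a
Brownian motion run with the clock $\langle M\rangle$. The law of the iterated logarithm
therefore gives $\limsup_{t\uparrow T}M_t=\infty$.

For $t<T$, only finitely many $s_j$ lie in $[0,t]$, because $M$ is continuous and
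$l_j\to\infty$. Together with the exponential moments of $\nu$, this shows that $G$ is
continuous and positive on $[0,T)$. Also $G_0=1$. Each $t\in[t_n,T)$ belongs to some
$[s_j,s_{j+1})$, and then
\[
G_t\ge G_{t_n}\,p_j(N_t^j)^2=G_{t_n}\bigl(\sqrt{p_j}+l_j+M_t\bigr)^2\ge G_{t_n}(M_t^+)^2 .
\]
So $G$ is unbounded, and it reaches $e^\lambda$ before $T$.

\emph{2. The identity.} The product formula for stochastic exponentials gives
\[
w-x_t=Y_t^\phi\,\Xi_{t\wedge\vartheta},\qquad
\Xi:=\mathcal E\Bigl(-\int\xi(s)\tp dR_s^\phi\Bigr).
\]
Thus $w-x_t>0$ and $u_t\in K$. Since $dN^{\mathsf j}=-N^{\mathsf j}\xi(t)\tp dR^\phi$ on
$[t_n,T)$, we have
\[
\Xi_t^2=(N_t^{\mathsf j})^2\prod_{i=0}^{n-1}
\exp\bigl(-2\xi_i\tp\Delta_iR_t^\phi-\xi_i\tp\Delta_i\langle R\rangle_t\,\xi_i\bigr).
\]
The time $\vartheta$ is an $\mathbb F$-stopping time. Integrating out the independent draws
gives, for every $\mathbb F$-stopping time $S\le T$,
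\begin{equation}\label{eq:cond2}
\E[(w-x_S)^2\mid\F_T]=(Y_S^\phi)^2G_{S\wedge\vartheta}\le e^\lambda(Y_S^\phi)^2 ,
\end{equation}
with equality at $S=T$.

\emph{3. Integrability.} The same integration gives an $\mathbb F$-progressive version of
$q_t:=\E[|u_t|_t^2\mid\F_T]$, and
\[
q_t\le2(Y_t^\phi)^2\Bigl(e^\lambda|\phi_t|_t^2
+\mathbf 1_{\{t<\vartheta\}}\E\bigl[\Xi_t^2|\xi(t)|_t^2\mid\F_T\bigr]\Bigr).
\]
The last conditional expectation is bounded on $[0,\vartheta]$ along almost every market path.
Indeed, $\nu$ has all exponential moments, $\vartheta<T$, and only finitely many $s_j$ precede
$\vartheta$. Hence $\int_0^Tq_tdt<\infty$ a.s. Lemma~\ref{lem:energy}(b) and \eqref{eq:cond2}
give $\E\int_0^T|u_t|_t^2dt<\infty$. The last claim follows from Lemma~\ref{lem:target}(a).
\end{proof}

One episode of feasible trading thus gives the unbiased estimate $e^{-\lambda}(x_T-w)^2$ of
$J(\phi)$. Unlike Theorem~\ref{thm:main}(ii), this result compares only proportions that do
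not depend on the draws. The leverage on $[t_n,T)$ is finite but has no deterministic bound.

\section{An Example}\label{sec:example}

We compute the bias of unbalanced Gaussian exploration in a simple market.

\textbf{The market.} Let $m=d=1$, $K=\R_+$ and $T=2$. Let $\mathbb F$ be generated by $W$, and
let $\rho>0$ be constant. For $\theta>0$ and $r\in\R$, set $\sigma_t^2=1$ on $[0,1]$ and
$\sigma_t^2=1+\theta\mathbf 1_{\{W_1>r\}}$ on $(1,2]$, with $\sigma>0$. Put
$Q:=\mathcal E(-\rho W)$ and $d\hat\PP:=e^{-2\rho^2}Q_T^2\,d\PP$. Every $\phi\in\Phi$ satisfies
$\E[Q_TY_T^\phi]=y_0$. The Cauchy--Schwarz inequality gives $J(\phi)\ge y_0^2e^{-2\rho^2}$,
with equality at $\mu_t=\rho/\sigma_t$.

\textbf{The portfolio selected without balancing.} Use the rule of \citet{LWZ}, with $\eta=0$
and $\Psi\equiv\psi>0$. Then $D_T=2\psi+\psi\theta\mathbf 1_{\{W_1>r\}}$. The derivation of
\eqref{eq:cond} did not use balance, so $\tilde J(\phi)=\E[e^{D_T}(Y_T^\phi)^2]$. Subject to
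$\E[Q_TY_T]=y_0$, this is minimized exactly when $Y_T$ is proportional to $Q_Te^{-D_T}$. The
corresponding gap process is
\[
Y_t=y_0\,Q_te^{-\rho^2t}\,\frac{\hat\E[e^{-D_T}\mid\F_t]}{\hat\E[e^{-D_T}]} .
\]
For $t<1$ it is a decreasing function of $W_t$, and after time $1$ its last factor is frozen.
The portfolio that generates it is therefore long. Since $Y$ is positive and bounded by a
multiple of $Q$, Lemma~\ref{lem:energy}(b) shows that $Y=Y^{\tilde\mu}$ for some
$\tilde\mu\in\Phi$. This $\tilde\mu$ is the minimizer of $\tilde J$ on $\Phi$.

\textbf{The size of the bias.} Let $q:=e^{-\psi\theta}$, and choose $r$ so that
$\hat\PP(W_1\le r)=q/(1+q)$. When $\tilde\mu$ is implemented without noise,
\[
\frac{J(\tilde\mu)}{J(\mu)}=\frac{\hat\E[e^{-2D_T}]}{(\hat\E[e^{-D_T}])^2}
=\frac{(1+q)^2}{4q}=\cosh^2\frac{\psi\theta}{2}.
\]
For each $\psi>0$ this ratio is unbounded in $\theta$. Once it exceeds $e^{2\rho^2}$, the
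selected portfolio is worse than holding no stock. Under rule \eqref{eq:rule} the
corresponding ratio is $1$ for all $\theta$ and $r$, by Theorem~\ref{thm:main}.

\section{Conclusions}

Under (A1)--(A3), exact recovery of a constrained MV portfolio requires neither deterministic
coefficients nor infeasible samples. It suffices to steer one observable quantity, the
distortion caused by the noise, to a constant. The memoryless rules of
Theorem~\ref{thm:memory} cannot explore feasibly and remain exact under no-shorting. Our
proofs use the continuity of prices and the conic form of the constraint. Price jumps,
non-conic constraints and the sample complexity of learning with balanced exploration are left
open.

\section*{Appendix}
\appendix

\section{The Target Problem}\label{app}

We prove Lemma~\ref{lem:target}. The arguments are classical in quadratic hedging, and Step~2
adapts the positivity argument of \citet{DS}.

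\begin{proof}[Proof of Lemma~\ref{lem:target}]
\emph{1. Existence.} The set $\mathcal U$ is a closed convex cone in the Hilbert space with
squared norm $\E\int_0^T|u_t|_t^2dt$. By Lemma~\ref{lem:energy}(a), the map
$u\mapsto\int_0^Tu\tp dR$ into $L^2(\PP)$ is bounded and bounded below. The projection theorem
gives a unique optimizer $u^*$. With $Y^*:=y_0-\int(u^*)\tp dR$, it also gives
\begin{equation}\label{eq:vi}
\E\Bigl[Y_T^*\int_0^Tu_t\tp dR_t\Bigr]\le0\quad\text{for all }u\in\mathcal U,
\quad\text{with equality at }u^* .
\end{equation}
Let $H_t:=\E[Y_T^*\mid\F_t]$ and $M_t:=\E[(Y_T^*)^2\mid\F_t]$. For $\Gamma\in\F_t$, apply
\eqref{eq:vi} to $u^*(1\pm\mathbf 1_\Gamma\mathbf 1_{(t,T]})$. This yields
$\E[Y_T^*(Y_T^*-Y_t^*)\mid\F_t]=0$, that is, $M=HY^*$. Moreover, for each stopping time
$S\le T$,
\begin{equation}\label{eq:stop}
M_S\le(Y_S^*)^2,
\end{equation}
since otherwise one could lower the cost by ceasing to trade at $S$ on the event where
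\eqref{eq:stop} fails.

\emph{2. Positivity.} Now let $\Gamma$ be the event that $Y^*$ never vanishes on $[0,T]$. By
\eqref{eq:stop} at the first zero, $Y_T^*=0$ off $\Gamma$. Let
$Q:=\mathcal E(-\int\rho\tp dW)$ and $S_n:=\inf\{t:Y_t^*\le y_0/n\}\wedge T$. The local
martingale $QY^*$ is a martingale, because both factors have square-integrable suprema. By
(A1), $\E[(Q_T/Q_{S_n})^4\mid\F_{S_n}]\le e^{6\kappa^2T}$. H\"older's inequality and
\eqref{eq:stop} give
\[
Y_{S_n}^*=\E\Bigl[\frac{Q_T}{Q_{S_n}}\mathbf 1_\Gamma Y_T^*\Bigm|\F_{S_n}\Bigr]
\le e^{3\kappa^2T/2}\,\PP(\Gamma\mid\F_{S_n})^{1/4}\,Y_{S_n}^* .
\]
As $Y_{S_n}^*>0$, we have $\PP(\Gamma\mid\F_{S_n})\ge e^{-6\kappa^2T}$. The event
$\Gamma=\bigcup_n\{Y_{S_n}^*>y_0/n\}$ belongs to $\bigvee_n\F_{S_n}$, so L\'evy's zero--one
law gives $\PP(\Gamma)=1$.

Define $\mu:=u^*/Y^*$ and $P:=M/(Y^*)^2$. Then $\mu\in\Phi$ and $Y^*=Y^\mu$. Also $P_T=1$,
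$0<P\le1$, $M_0=P_0y_0^2$ and $H_0=P_0y_0$. By scaling, $\mu$ and $P$ do not depend on $y_0$.
This proves (a).

\emph{3. The submartingale property.} The Kunita--Watanabe decomposition gives
$[H,W]=\int\Lambda\,dt$ with $\E\int_0^T\|\Lambda_t\|^2dt<\infty$. Then \eqref{eq:vi} reads
\[
\E\int_0^Tu_t\tp\sigma_t(H_t\rho_t+\Lambda_t)\,dt\le0,\qquad u\in\mathcal U .
\]
Test this with $u_t=\mathbf 1_E\,v/(1+|v|_t)$, where $E$ is a progressive set and $v$ ranges
over a countable dense subset of $K$. It follows that, almost everywhere,
$v\tp\sigma_t(H_t\rho_t+\Lambda_t)\le0$ for all $v\in K$.

Let $\phi$ be a $\mathbb G$-progressive proportion. The processes $H$, $M$ and $W$ are
$\mathbb G$-martingales. Hence $HY^\phi$ has drift $-Y^\phi\phi\tp\sigma(H\rho+\Lambda)\ge0$
and is a local $\mathbb G$-submartingale. The ratio $V:=Y^\phi/Y^*$ is positive and
continuous, with $d\langle V\rangle=V^2|\phi-\mu|_t^2dt$. Since $MV=HY^\phi$ and
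$MV^2=P(Y^\phi)^2$, the product rule gives
\[
d\bigl(P(Y^\phi)^2\bigr)=2V\,d(MV)-V^2dM+M\,d\langle V\rangle
=2V\,d(HY^\phi)-V^2dM+P(Y^\phi)^2|\phi-\mu|_t^2\,dt .
\]
The first two terms on the right define a local submartingale. Its covariation with $B$
vanishes, because $H$, $M$ and $W$ are martingales independent of $B$. This proves (b).
\end{proof}

\end{document}
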